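\documentclass[conference,draftcls,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\pr}[1]{\operatorname{Pr}\{#1\}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\mkv}{\mathrel{-\!\!\circ\!\!-}}
\newcommand{\RWZ}{R_{\mathrm{WZ}}}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Secure Source Coding with Side Information\\ When the Eavesdropper's Statistics Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure source coding with side information at the decoders, the optimal encoder of Villard and Piantanida is tuned to the statistics of the eavesdropper (Eve). This paper asks when one code can attain the optimal equivocation against every Eve at once. For lossless compression of a finite memoryless source, such a code exists if and only if the source has at most two letters, or the side information of the legitimate decoder (Bob) determines the source, or is independent of it. In every other case two eavesdroppers, one a degraded version of the other, are already in conflict. The conflict can be total: for any source with three or more letters and any $K$, there are side informations for Bob and $K$ eavesdroppers such that time sharing between $K$ tuned lossless codes is optimal up to an arbitrarily small relative error. For Hamming distortion at the Wyner--Ziv rate, the division between two and three letters persists at all small distortions, provided that Bob's side information depends on the source and has an output that is possible under every letter. The impossibility results rest on a single-letter rate-distortion-equivocation region for any degraded chain of eavesdroppers, with arbitrary side information at Bob. The universal code bins the successive steps of a random walk on posterior probabilities.
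\end{abstract}

\section{Introduction}

Consider a sensor (Alice) that describes its measurements over a public link to a receiver (Bob) holding correlated measurements. A third node (Eve) hears the description and has measurements of her own. Alice and Bob cooperate, so they can learn their joint statistics before choosing a code. They have no comparable way to learn what Eve measures. It is therefore natural to ask how much secrecy is lost when the code has to be chosen without this knowledge.

Without Eve, the problem is that of Slepian and Wolf~\cite{sw} and of Wyner and Ziv~\cite{wz}. With an eavesdropper of known statistics, the lossless case was solved in~\cite{pr,gep1} and the lossy case by Villard and Piantanida~\cite{vp,vp2}. Their code has two layers, described by auxiliary variables $U$ and $V$. The variable $V$ fixes the rate and the distortion. The variable $U$ is a coarser description that is conceded to Eve, chosen so that Bob has the largest advantage on what remains. The best $U$ depends on Eve. In the binary example of~\cite{vp} it changes with her crossover probability, and an untuned code may give no secrecy where a tuned one does. Later extensions, for instance to vector Gaussian sources~\cite{eu} and to shared keys~\cite{gsos}, also take Eve's statistics as given.

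Several non-cooperating eavesdroppers were introduced into the lossless model by G\"und\"uz, Erkip and Poor~\cite[Sec.~V]{gep2}. If Bob is less noisy than each of them, $U$ can be constant and plain binning is optimal for all~\cite[Cor.~3]{vp}. The difficulty arises when they call for different variables $U$. In channel coding, uncertainty about Eve has been studied through compound wiretap channels~\cite{lkps}, two-eavesdropper broadcast channels~\cite{ceg} and layered codes for fading~\cite{llps}. The channel-universal codes of~\cite{hm} work with auxiliary distributions that are fixed in advance, whereas the optimization over these distributions is the issue here.

In this paper we call a code universal if, against every Eve, it does as well as the best code designed for her. We determine all lossless problems that admit universal codes. Apart from two degenerate cases, these are exactly the problems with a binary source. We then show that three letters suffice for the largest possible loss, and extend the classification to small Hamming distortions under a mild condition on Bob. The main tool for the negative results is the exact region for a degraded chain of eavesdroppers. It shows that the variable $U$ that any code presents to a weaker eavesdropper is a garbling of the one it presents to a stronger eavesdropper.

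Several ingredients are borrowed. Each layer of our code is a conditional Wyner--Ziv code, as in~\cite{vp,sm}. The converse uses the auxiliary variables of~\cite{vp} and the identity of Csisz\'ar and K\"orner~\cite{ck}. Optimizing over posteriors by concave envelopes goes back to~\cite{ww}. That every two-point law is the exit law of one fixed martingale is the simplest case of Skorokhod embedding~\cite{obloj}. Random walks of posteriors have been used in information complexity~\cite{bgpw} and in sequential sampling~\cite{ms}, and the question of when optimal signals are ordered by garbling is studied in economics~\cite{cs}.

Section~II states the problem and the results, and Section~III lists special cases. The region for degraded chains is proved in Section~IV and the results on universality in Section~V. Section~VI returns to the binary example of~\cite{vp}, and Section~VII concludes.

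\subsection*{Notations}
All alphabets are finite, $\norm{\cdot}$ is cardinality, and logarithms are to base~$2$. We write $x_k^n=(x_k,\dots,x_n)$ and $x^n=x_1^n$. A Markov chain is written $X\mkv Y\mkv Z$. The binary entropy function is $h_2$, and $x\star y=x(1-y)+(1-x)y$. If $Y$ is the output of a channel with input $A$, then $I(q;Y)$ is the mutual information across this channel when the input has law $q$. The posterior law of $A$ given $U$ is $q_U$.

\section{Problem Definition and Main Results}

\subsection{Problem Definition}

Alice and Bob observe $A^n$ and $B^n$, where the pairs $(A_i,B_i)$ are i.i.d.\ with law $p(a,b)$ on $\cA\times\cB$ and $p(a)>0$ for all $a$. An \emph{eavesdropper} $E$ is any memoryless channel $p(e|a)$ with a finite output alphabet. Only the law of $(A,E)$ affects the equivocation, so we take $E$ independent of $B$ given $A$. The distortion measure is $d:\cA\times\cA\to[0,d_{\max}]$, averaged over the components of a sequence.

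An $(n,R)$-code consists of an encoder $f$ on $\cA^n$ with at most $2^{nR}$ values and a decoder $g$ that maps $W=f(A^n)$ and $B^n$ to $\cA^n$. Its distortion is $\bE[d(A^n,g(W,B^n))]$. Its equivocation rate at $E$ is $\frac1nH(A^n|WE^n)$.

\begin{defi}
Given eavesdroppers $E_1,\dots,E_K$, a nonnegative tuple $(R,D,\Delta_1,\dots,\Delta_K)$ is \emph{achievable} if, for every $\eta>0$, some $(n,R+\eta)$-code has distortion at most $D+\eta$ and equivocation rate at least $\Delta_k-\eta$ at each $E_k$. The eavesdroppers form a \emph{degraded chain} if each $E_{k+1}$ is a stochastically degraded version of $E_k$.
\end{defi}

For $U\mkv A\mkv(B,E)$, define
\begin{equation}\label{eq:G}
G(U;E)=I(A;B|U)-I(A;E|U)=H(A|UE)-H(A|UB)=\bE\big[I(q_U;B)-I(q_U;E)\big],
\end{equation}
and let $G^*(E)=\max_U G(U;E)$. Call $V$ \emph{feasible} for $(R,D)$ if $V\mkv A\mkv B$ and, for some function $\hat A$,
\[
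I(V;A|B)\le R,\qquad \bE[d(A,\hat A(V,B))]\le D .
\]
The least $R$ for which a feasible $V$ exists is the Wyner--Ziv rate $\RWZ(D)$. By~\cite[Th.~1]{vp}, the largest equivocation rate achievable against one known eavesdropper is
\begin{equation}\label{eq:vp}
\Delta^*(R,D;E)=\max\big\{H(A|VB)+G(U;E)\ :\ V\text{ feasible},\ U\mkv V\mkv A\big\}.
\end{equation}
The positive part that appears in~\cite{vp} can be dropped, since $U=V$ gives $H(A|VE)\geq0$. By \emph{lossless} we mean Hamming distortion and $D=0$. In that case $\RWZ(0)=H(A|B)$ and $\Delta^*(R,0;E)=G^*(E)$.

\begin{defi}
A pair $(R,D)$ with $R\ge\RWZ(D)$ is \emph{universal} if, for every $\eta>0$, there is one $(n,R+\eta)$-code with distortion at most $D+\eta$ such that
\[
\tfrac1nH(A^n|WE^n)\ \ge\ \Delta^*(R,D;E)-\eta\qquad\text{for every eavesdropper }E .
\]
\end{defi}

\subsection{Main Results}

The first theorem assumes no ordering between Bob and the eavesdroppers.

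\begin{theo}\label{th:chain}
Let $E_1,\dots,E_K$ be a degraded chain. A nonnegative tuple $(R,D,\Delta_1,\dots,\Delta_K)$ is achievable if and only if there are random variables
\[
U_K\mkv\cdots\mkv U_1\mkv V\mkv A\mkv(B,E_1,\dots,E_K)
\]
such that $V$ is feasible for $(R,D)$ and
\[
\Delta_k\ \le\ H(A|VB)+G(U_k;E_k),\qquad k=1,\dots,K .
\]
It suffices to take all auxiliary alphabets of size at most $(\norm{\cA}+K+2)^{K+1}$.
\end{theo}

Each inequality has the form~\eqref{eq:vp}. The eavesdroppers interact only through the common $V$ and the Markov chain. The next theorem determines when this chain is a real restriction.

\begin{theo}\label{th:lossless}
In the lossless problem with $R\ge H(A|B)$, the pair $(R,0)$ is universal if and only if
\begin{enumerate}
\item[(a)] $\norm{\cA}\le2$, or
\item[(b)] $A$ is a function of $B$, or
\item[(c)] $A$ is independent of $B$.
\end{enumerate}
If none of these holds, there is a degraded chain $E_1,E_2$ such that $(R,0,G^*(E_1),G^*(E_2))$ is not achievable for any $R$.
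\end{theo}

Time sharing between $K$ tuned lossless codes achieves every tuple with $R\geq H(A|B)$ and $\sum_k\Delta_k/G^*(E_k)\le1$. With three letters, this may be essentially all that can be done.

\begin{theo}\label{th:worst}
Fix a source law $p(a)$ with $\norm{\cA}\ge3$, an integer $K\ge2$ and $\eta>0$. There are a side information $B$ and a degraded chain $E_1,\dots,E_K$, with all $G^*(E_k)>0$, such that every achievable lossless tuple satisfies
\[
\sum_{k=1}^K\frac{\Delta_k}{G^*(E_k)}\ \le\ 1+\eta .
\]
\end{theo}

Thus, for a ternary source, no positive fraction of the optimal equivocation can be guaranteed against an unknown Eve uniformly over Bob's channel. For a binary source the fraction is one. The last theorem concerns lossy compression.

\begin{theo}\label{th:lossy}
Let $d$ be the Hamming distortion.
\begin{enumerate}
\item[(i)] Let $\norm{\cA}=2$. For every $B$ there is $D_0>0$ such that $(\RWZ(D),D)$ is universal for all $D\le D_0$. If $B$ is the output of an erasure channel, this holds for all $D\ge0$.
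\item[(ii)] Let $\norm{\cA}\ge3$. Assume that $A$ and $B$ are dependent and that some $b_0$ satisfies $p(b_0|a)>0$ for all $a$. Then there is $D_0>0$ such that no pair $(R,D)$ with $D\le D_0$ is universal.
\end{enumerate}
\end{theo}

\section{Special Cases of Interest}

\subsection{Lossless Coding against a Degraded Chain}

Zero Hamming distortion forces $H(A|VB)=0$, so we may take $V=A$ in Theorem~\ref{th:chain}.

\begin{coro}\label{co:chain}
For a degraded chain, a nonnegative lossless tuple is achievable if and only if $R\ge H(A|B)$ and $\Delta_k\le G(U_k;E_k)$ for all $k$, for some $U_K\mkv\cdots\mkv U_1\mkv A$.
\end{coro}

\subsection{Lossless Coding of a Binary Source}

For a binary source, Theorem~\ref{th:lossless} removes the ordering assumption and the tradeoff between eavesdroppers.

\begin{coro}
Let $\norm{\cA}=2$ and let $E_1,\dots,E_K$ be arbitrary. A nonnegative lossless tuple is achievable if and only if $R\ge H(A|B)$ and $\Delta_k\le G^*(E_k)$ for all $k$.
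\end{coro}

\section{Proof of Theorem~\ref{th:chain}}

We use the following continuity bound~\cite[Lemma~2]{winter}. If two laws of a pair $(A,Y)$ are at total variation distance $t$, the two values of $H(A|Y)$ differ by at most
\[
2t\log\norm{\cA}+(1+t)\,h_2\big(t/(1+t)\big),
\]
whatever the alphabet of $Y$. Hence $I(A;E|U)$ is continuous in the law of $(U,A)$, and $I(q;E)$ is continuous in $q$, \emph{uniformly over all eavesdroppers}.

\subsection{Proof of Achievability}

We prove a more general statement, which is needed again in Section~V. Let $\cT$ be a finite rooted tree, and let $V$ take values in its leaves, each with positive probability. A \emph{cut} $\Gamma$ is a set of nodes that meets every root-to-leaf path exactly once. Let $U_\Gamma$ be the node of $\Gamma$ on the path to $V$.

\begin{prop}\label{pr:tree}
Let $V$ be as above and feasible for $(R,D)$. For every $\eta>0$ there is an $(n,R+\eta)$-code with distortion at most $D+\eta$ such that, for every cut $\Gamma$ and every eavesdropper $E$,
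\[
\tfrac1nH(A^n|WE^n)\ \ge\ H(A|VB)+G(U_\Gamma;E)-\eta .
\]
\end{prop}

This gives the direct part of Theorem~\ref{th:chain}. Indeed, replacing $U_k$ by $(U_k,\dots,U_K)$ and $V$ by $(V,U_1,\dots,U_K)$ changes none of the quantities in the theorem. The values of $U_K,\dots,U_1,V$ then form the successive levels of a tree, and each level is a cut.

\emph{Proof:}
Identify a node $s$ with the event that the path to $V$ passes through $s$, and let $\pi_s$ be its probability. For an internal node $s$, let $C_s$ be the next node on the path. Fix $\delta>0$ and set
\[
S_s=\pi_sI(C_s;A|s)+\delta,\qquad T_s=\pi_sI(C_s;B|s)-\delta,\qquad R_s=\pi_sI(C_s;A|B,s)+3\delta .
\]
Given $s$ we have $C_s\mkv A\mkv B$, so $R_s=S_s-T_s+\delta$. Conditional laws such as $p(c|s,a)$ are set equal to $p(c|s)$ when the conditioning event has probability zero. Write $s\prec\Gamma$ if $s$ is a proper ancestor of a node of $\Gamma$. By the chain rule, with sums over internal nodes,
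\begin{equation}\label{eq:sums}
\sum_{s\prec\Gamma}\pi_sI(C_s;A|s)=I(U_\Gamma;A),\qquad
\sum_{s\not\prec\Gamma}\pi_sI(C_s;A|B,s)=I(V;A|U_\Gamma B).
\end{equation}

\subsubsection{Codebook generation}
For each internal node $s$, draw $\lceil2^{nS_s}\rceil$ words $c_s^n(j)$ of length $n$ with i.i.d.\ letters of law $p(c|s)$. Give each index $j$ a uniform label in $\{1,\dots,\lceil2^{nR_s}\rceil\}$. All draws are independent.

\subsubsection{Encoding}
Alice moves the $n$ positions down the tree, starting with all of them at the root. Let $\mathcal I_s$ be the set of positions that reach $s$, and let $N_s(a)$ count those with $A_i=a$. By a fixed rule she rounds each $N_s(a)p(c|s,a)$ up or down to an integer $N_s(a,c)$, so that $\sum_cN_s(a,c)=N_s(a)$. She selects the first index $j_s$ whose word has exactly these joint counts with $A^n$ on $\mathcal I_s$, and takes $j_s=1$ if there is none. Position $i\in\mathcal I_s$ then moves to the child $c_{s,i}(j_s)$.

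Let $V_i$ be the leaf reached by position $i$. The message $W$ lists the labels of all the $j_s$. By~\eqref{eq:sums} with $\Gamma$ the root, its rate is at most $I(V;A|B)+3\delta\norm{\cT}+o(1)$.

\subsubsection{Decoding}
Bob also works from the root. Knowing $\mathcal I_s$, he looks for the unique $j$ with the announced label such that
\begin{equation}\label{eq:test}
\sum_{i\in\mathcal I_s}\log\frac{p(c_{s,i}(j)|s,B_i)}{p(c_{s,i}(j)|s)}\ \ge\ nT_s .
\end{equation}
This gives him the position sets of the children of $s$. At the end he outputs $\hat A(V_i,B_i)$ for each $i$.

\subsubsection{Errors and constraints}
We show by induction from the root that $N_s(a)/n\to p(s,a)$ in probability, and that with probability tending to one $N_s(a)=0$ whenever $p(s,a)=0$. At the root this is the law of large numbers. Assume it at $s$, and note that $(A^n,B^n,\mathcal I_s)$ is independent of the codebook of $s$.
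\begin{itemize}
\item By the standard lower bound on the probability of a type class~\cite{ct}, a given word has the prescribed counts with probability at least $2^{-n(\pi_sI(C_s;A|s)+o(1))}$. Alice's search therefore succeeds with probability tending to one, and the induction claim passes to the children of $s$.
\item Given $A^n$ and all codebooks, the $B_i$ are independent with laws $p(b|A_i)$. When the searches succeed, the terms of~\eqref{eq:test} for $j=j_s$ are bounded. By Chebyshev's inequality their sum, divided by $n$, tends in probability to $\pi_sI(C_s;B|s)$. So $j_s$ passes the test with probability tending to one.
\item For each fixed $j$, the exponential of the left side of~\eqref{eq:test} has mean one, so $j$ passes with probability at most $2^{-nT_s}$. The labels are independent of $j_s$ and of the tests. Hence another index with the label of $j_s$ passes with probability at most $\lceil2^{nS_s}\rceil2^{-n(T_s+R_s)}\le2\cdot2^{-n\delta}$.
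\end{itemize}
We can therefore fix codebooks for which, with probability tending to one, Bob recovers $V^n$ and the joint type of $(A^n,V^n)$ is within $o(1)$ of $p(a,v)$. This choice involves neither $\Gamma$ nor $E$. If $Q$ is an independent uniform position, the law of $(A_Q,V_Q)$ tends to $p(a,v)$.

\subsubsection{Distortion at Bob}
Since $V^n$ is a function of $A^n$, we have $V_Q\mkv A_Q\mkv B_Q$. The distortion thus tends to $\bE[d(A,\hat A(V,B))]\le D$.

\subsubsection{Equivocation Rate at Eve}
Fix $\Gamma$ and $E$, and write $U=U_\Gamma$. Let $J=(j_s)_{s\prec\Gamma}$, and let $W'$ be the list of labels of the other internal nodes. Then $(J,W')$ determines $W$. Also $J$ determines the node $U_i\in\Gamma$ visited by each position $i$. Hence
\begin{align*}
H(A^n|WE^n)&\ge H(A^n|JE^n)-H(W')\\
&=nH(A)-H(J)-I(A^n;E^n|J)-H(W')\\
&\ge nH(A)-H(J)-nI(A_Q;E_Q|U_Q)-H(W'),
\end{align*}
where the last step uses $H(E^n|J)\le\sum_iH(E_i|U_i)\le nH(E_Q|U_Q)$. Bound $H(J)$ and $H(W')$ by the logarithms of their ranges, and apply~\eqref{eq:sums} and uniform continuity. This gives
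\begin{align*}
\tfrac1nH(A^n|WE^n)&\ge H(A|U)-I(A;E|U)-I(V;A|UB)-3\delta\norm{\cT}-o(1)\\
&=H(A|VB)+G(U;E)-3\delta\norm{\cT}-o(1),
\end{align*}
where $o(1)$ is uniform in $\Gamma$ and $E$. Take $\delta$ small and then $n$ large.
\endproof

\subsection{Proof of Converse}

Take an $(n,R+\eta)$-code as in the definition of achievability. We may generate $E_{k+1}$ from $E_k$ and then replace $E_k$ by $(E_k,\dots,E_K)$. No equivocation changes, and $E_{k+1}$ becomes a function of $E_k$. Define
\[
U_{k,i}=(W,B_{i+1}^n,E_k^{i-1}),\qquad V_i=(W,A^{i-1},B^{i-1},B_{i+1}^n,E_1^{i-1}),
\]
where $E_k^{i-1}$ denotes the first $i-1$ observations of $E_k$. Each variable in the list $V_i,U_{1,i},\dots,U_{K,i}$ is a function of the previous one, and $V_i\mkv A_i\mkv(B_i,E_{1,i})$. With $Q$ an independent uniform position, set $U_k=(Q,U_{k,Q})$, $V=(Q,V_Q)$, $A=A_Q$, $B=B_Q$ and $E_k=E_{k,Q}$. These variables form the required Markov chain.

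\subsubsection{Rate}
Given $A^{i-1}$, the vector $E_1^{i-1}$ is independent of $(A^n,B^n,W)$. Hence
\begin{equation}\label{eq:bob}
H(A^n|WB^n)=\sum_iH(A_i|WA^{i-1}B^n)=\sum_iH(A_i|V_iB_i)=nH(A|VB).
\end{equation}
It follows that $n(R+\eta)\ge I(A^n;W|B^n)=nI(V;A|B)$.

\subsubsection{Distortion at Bob}
The pair $(V_i,B_i)$ determines $(W,B^n)$, and hence Bob's $i$th estimate. So $V$ is feasible for $(R+\eta,D+\eta)$.

\subsubsection{Equivocation Rate at Eve}
Replace $B_i$ by $E_{k,i}$ one position at a time:
\begin{align*}
H(A^n|WE_k^n)-H(A^n|WB^n)&=\sum_i\big[H(A^n|U_{k,i}E_{k,i})-H(A^n|U_{k,i}B_i)\big]\\
&=\sum_i\big[I(A_i;B_i|U_{k,i})-I(A_i;E_{k,i}|U_{k,i})\big]\\
&=nG(U_k;E_k).
\end{align*}
The second step holds because $(A^n,U_{k,i})\mkv A_i\mkv(B_i,E_{k,i})$. With~\eqref{eq:bob}, this gives $\Delta_k-\eta\le H(A|VB)+G(U_k;E_k)$.

\subsubsection{Cardinalities}
View $U_K,\dots,U_1,V$ as the levels of a tree. Consider the $K+2$ quantities $H(A|VB)$, $\min_{\hat A}\bE[d(A,\hat A(V,B))]$ and $G(U_k;E_k)$. Each is the average, over one level, of a continuous function of the posterior of $A$. By Carath\'eodory's theorem, the children of any node can be reweighted so that at most $\norm{\cA}+K+2$ remain, while the posterior at that node and the conditional means of these quantities are preserved. Doing so from the root down gives the stated bound, and preserves $I(V;A|B)=H(A|B)-H(A|VB)$. The set of attainable values of the $K+2$ quantities is therefore compact, and we may let $\eta\to0$.
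\endproof

\section{Proofs of Theorems~\ref{th:lossless}--\ref{th:lossy}}

\subsection{Achievability in Theorem~\ref{th:lossless}}

The following proposition holds for any source alphabet and any distortion measure.

\begin{prop}\label{pr:walk}
Let $V$ be feasible for $(R,D)$ and take at most two values. For every $\eta>0$ there is an $(n,R+\eta)$-code with distortion at most $D+\eta$ such that, for every eavesdropper $E$,
\[
\tfrac1nH(A^n|WE^n)\ \ge\ H(A|VB)+\max_{U\mkv V\mkv A}G(U;E)-\eta .
\]
\end{prop}

\emph{Proof:}
If $V$ is constant, send nothing. Otherwise let $V\in\{0,1\}$ and $\theta_0=\pr{V=1}\in(0,1)$. Put
\[
q_\theta=(1-\theta)\,p(\cdot|V=0)+\theta\,p(\cdot|V=1),\qquad \gamma_E(\theta)=I(q_\theta;B)-I(q_\theta;E).
\]
The functions $\gamma_E$ are equicontinuous and bounded in absolute value by $\log\norm{\cA}$. Choose a finite grid $\Lambda\subset[0,1]$ containing $0$, $\theta_0$ and $1$, such that every $\gamma_E$ varies by at most $\eta/3$ on each interval between neighboring points.

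Let $(\Theta_t)$ be the Markov chain on $\Lambda$ that starts at $\theta_0$, is absorbed at $0$ and $1$, and otherwise jumps to one of its two neighbors with zero mean increment. Choose $m$ such that
\[
2\log\norm{\cA}\cdot\pr{\Theta_m\notin\{0,1\}}\le\eta/3 .
\]
Given the path up to time $m$, draw $V=1$ with probability $\Theta_m$, and then draw $A$ from $p(\cdot|V)$. The pair $(V,A)$ has its original law.

The values of $\tilde V=(\Theta_0,\dots,\Theta_m,V)$ are the leaves of a tree whose nodes are their initial segments. Since $\tilde V\mkv V\mkv A$, the variable $\tilde V$ is feasible and $H(A|\tilde VB)=H(A|VB)$. By the martingale property, the posterior of $A$ at the node $(\Theta_0,\dots,\Theta_t)$ is $q_{\Theta_t}$. Take the code of Proposition~\ref{pr:tree} for this tree, with tolerance $\eta/3$.

Now fix $E$ and $U\mkv V\mkv A$. By~\eqref{eq:G}, $G(U;E)=\bE[\gamma_E(\Theta)]$, where $\Theta=\pr{V=1|U}$ has mean $\theta_0$. Rounding $\Theta$ at random to the adjacent grid points, without changing its mean, loses at most $\eta/3$. Among laws on $\Lambda$ with mean $\theta_0$, the expectation of $\gamma_E$ is maximized at an extreme point. Such a point is either the point mass at $\theta_0$, or the unique law with mean $\theta_0$ on two grid points $x<\theta_0<y$.

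In the first case let $\tau=0$. In the second let $\tau$ be the first visit of the walk to $\{x,y\}$. In both cases $\Theta_\tau$ has the maximizing law, and $\tau\le m$ whenever $\Theta_m\in\{0,1\}$. Stopping at time $\min(\tau,m)$ defines a cut $\Gamma$, and
\[
G(U_\Gamma;E)\ \ge\ \bE[\gamma_E(\Theta_\tau)]-\eta/3\ \ge\ G(U;E)-2\eta/3 .
\]
Only the cut depends on $E$. The code does not.
\endproof

Taking $V=A$ proves case~(a) of Theorem~\ref{th:lossless}. In case~(b) Alice sends nothing, which leaves every Eve her full uncertainty $H(A|E)$. In case~(c) we have $G^*(E)=0$ for all $E$, so any lossless code is optimal.

\subsection{Converse in Theorem~\ref{th:lossless}}

Call $U$ \emph{optimal for} $E$ if $G(U;E)=G^*(E)$. Call a degraded chain $(E,E')$ \emph{compatible} if there are $U'\mkv U\mkv A$ with $U$ optimal for $E$ and $U'$ optimal for $E'$. By Corollary~\ref{co:chain}, it suffices to find an incompatible pair whenever (a), (b) and (c) all fail. We reduce the problem to three letters, show that compatibility forces Bob's channel to be an erasure channel, and then exclude erasure channels.

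\begin{lemm}\label{le:restrict}
If all pairs are compatible for $(A,B)$, the same holds for $(A,B)$ conditioned on $A\in\cS$, for any nonempty $\cS\subset\cA$.
\end{lemm}

\emph{Proof:}
Extend a channel $E$ on $\cS$ to a channel $\bar E$ that outputs $A$ itself, as a new symbol, when $A\notin\cS$. Extension preserves degradedness. For every $U$,
\begin{align*}
H(A|U\bar E)&=\pr{A\in\cS}\,H(A|UE,A\in\cS),\\
H(A|UB)&\ge\pr{A\in\cS}\,H(A|UB,A\in\cS).
\end{align*}
The second line is an equality if $U$ also outputs $A$ as a new symbol outside $\cS$. Thus $G^*(\bar E)$ is $\pr{A\in\cS}$ times the optimal value for $E$ in the conditioned problem. Moreover, any $U$ that is optimal for $\bar E$ is optimal for $E$ after conditioning. Finally, conditioning on $A\in\cS$ preserves $U'\mkv U\mkv A$.
\endproof

In Lemmas~\ref{le:rigid} and~\ref{le:erasure} we take $\cA=\{1,2,3\}$ and write
\[
P_a=p(\cdot|A=a),\qquad T=\ind{A\ne1},\qquad \lambda=\frac{p(2)}{p(2)+p(3)},\qquad \bar P=\lambda P_2+(1-\lambda)P_3 .
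\]
Here $P_a$ is the law of $B$ given $A=a$, and $\bar P$ is the law of $B$ given $T=1$.

\begin{lemm}\label{le:rigid}
If all pairs are compatible, then $P_2(b)=P_3(b)$ for every $b$ with $P_1(b)>0$.
\end{lemm}

\emph{Proof:}
We may assume that $P_2\ne P_3$ and that the supports of $P_1$ and $\bar P$ intersect, since otherwise the claim is immediate. Put $\kappa=I(A;B|T)$.

\emph{Step 1: the eavesdropper who sees $T$.}
For every $U$,
\[
G(U;T)=I(A;B|UT)-H(T|UB)=\kappa-I(U;B|T)-H(T|UB).
\]
So $G^*(T)=\kappa$, attained by $U=T$, and an optimal $U$ makes both subtracted terms vanish. Given $U=u$ and $T=1$, the law of $B$ is a mixture of the distinct laws $P_2$ and $P_3$. Hence $I(U;B|T)=0$ forces the weights to be $\lambda$ and $1-\lambda$, that is, $U\mkv T\mkv A$. Since $P_1$ and $\bar P$ overlap, $H(T|UB)=0$ then forces $U$ to determine $T$.

\emph{Step 2: an imitation of Bob.}
Let $F_0$ be drawn from $P_1$ if $T=0$ and from $\bar P$ if $T=1$. It is degraded from $T$. If $U'\mkv T\mkv A$, then $(U',T,F_0)$ and $(U',T,B)$ have the same law, so
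\[
G(U';F_0)=\big[H(T|U'F_0)+H(A|T)\big]-\big[H(T|U'B)+H(A|TB)\big]=\kappa .
\]
By compatibility of $(T,F_0)$, some $U'$ that is optimal for $F_0$ is a garbling of a $U$ that is optimal for $T$. By Step~1 it satisfies $U'\mkv T\mkv A$. Hence $G^*(F_0)=\kappa$.

\emph{Step 3: a slightly better imitation.}
For $0<\delta<1$, let $F_\delta$ show $T$ with probability $\delta$ and $F_0$ otherwise, together with the choice made. Then
\[
G(U';F_\delta)=\delta\,G(U';T)+(1-\delta)\,G(U';F_0)\le\kappa ,
\]
with equality for $U'=T$. Every $U'$ that is optimal for $F_\delta$ is therefore optimal for $T$, and so determines $T$.

\emph{Step 4: revealing one letter.}
Let $E_\delta=(F_\delta,\ind{A=3})$. By compatibility of $(E_\delta,F_\delta)$ and Step~3, some $U$ that is optimal for $E_\delta$ determines $T$. Then $(U,E_\delta)$ determines $A$, so $G^*(E_\delta)\le0$ by~\eqref{eq:G}.

Let $\mathsf J(P,P')$ be the mutual information of the binary-input channel with rows $P,P'$ under a uniform input. Take a variable $U$ that has one value $*$ with posterior $(\frac12,\frac12,0)$, and whose other values reveal $A$. Then
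\[
0\ \ge\ G(U;E_\delta)=\pr{U=*}\big[\mathsf J(P_1,P_2)-\delta-(1-\delta)\,\mathsf J(P_1,\bar P)\big].
\]
Letting $\delta\to0$ gives $\mathsf J(P_1,P_2)\le\mathsf J(P_1,\bar P)$. Exchanging the letters $2$ and $3$ gives $\mathsf J(P_1,P_3)\le\mathsf J(P_1,\bar P)$. Thus
\begin{equation}\label{eq:jensen}
\lambda\,\mathsf J(P_1,P_2)+(1-\lambda)\,\mathsf J(P_1,P_3)\ \le\ \mathsf J(P_1,\bar P).
\end{equation}
Now $\mathsf J(P,P')=\sum_b\phi(P(b),P'(b))$, where
\[
\phi(x,z)=\frac x2\log\frac{2x}{x+z}+\frac z2\log\frac{2z}{x+z}.
\]
This function is linear in $z$ for $x=0$ and strictly convex in $z$ for $x>0$. So~\eqref{eq:jensen} is the reverse of Jensen's inequality, and it forces $P_2(b)=P_3(b)$ wherever $P_1(b)>0$.
\endproof

For $0<\varepsilon<1$ and $0<r\le\frac12$, define
\begin{equation}\label{eq:fr}
f_r(x)=(1-\varepsilon)h_2(x)-h_2(r\star x)+h_2(r).
\end{equation}
This function is symmetric about $\frac12$ and satisfies $f_r(0)=0$, $f_r'(0^+)=+\infty$ and $f_r'(\frac12)=0$. Its second derivative has the sign of
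\[
\varepsilon(1-2r)^2x(1-x)-(1-\varepsilon)r(1-r).
\]
On $[0,\frac12]$ it is therefore strictly concave and then possibly strictly convex. So it increases up to a unique maximizer $\beta_r\in(0,\frac12]$ and decreases afterwards. Since $0<f_r(\beta_r)\le h_2(r)-\varepsilon h_2(\beta_r)$, we have $\beta_r\to0$ as $r\to0$.

\begin{lemm}\label{le:erasure}
If $B$ is the output of an erasure channel with erasure probability $\varepsilon\in(0,1)$, some pair is incompatible.
\end{lemm}

\emph{Proof:}
Here $H(A|UB)=\varepsilon H(A|U)$. Choose $r$ so small that $\pr{T=1}$ and $\pr{A=2|A\ne3}$ both lie strictly between $\beta=\beta_r$ and $1-\beta$. Let $F$ be $T$ observed through a binary symmetric channel with crossover probability $r$, and let $E=(F,\ind{A=3})$. We show that $(E,F)$ is incompatible.

With $x_u=\pr{A=2|U=u,A\ne3}$, we have
\[
G(U;E)=\pr{A\ne3}\;\bE[f_r(x_U)\,|\,A\ne3]-\varepsilon H(\ind{A=3}|U).
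\]
The upper bound $\pr{A\neq3}f_r(\beta)$ is attained by revealing $\ind{A=3}$ and splitting the remaining prior into the posteriors $\beta$ and $1-\beta$. Hence an optimal $U$ has $x_u\in\{\beta,1-\beta\}$ whenever $x_u$ is defined. In particular,
\begin{equation}\label{eq:ratio}
\pr{U=u,A=2}\ \ge\ \frac{\beta}{1-\beta}\,\pr{U=u,A=1}\qquad\text{for all }u .
\end{equation}
This inequality is linear, so every garbling of $U$ inherits it.

On the other hand, with $t_u=\pr{T=1|U'=u}$, we have
\[
G(U';F)=\bE[f_r(t_{U'})]+(1-\varepsilon)H(A|U'T).
\]
Both terms can be maximized at once. So an optimal $U'$ has $t_{U'}\in\{\beta,1-\beta\}$ and $U'\mkv T\mkv A$. The mean of $t_{U'}$ is less than $1-\beta$, so some $u$ of positive probability has $t_u=\beta$. For this $u$,
\[
\pr{U'=u,A=2}=\lambda\,\frac{\beta}{1-\beta}\,\pr{U'=u,A=1}.
\]
As $\lambda<1$, this violates~\eqref{eq:ratio}.
\endproof

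To finish, let $\norm{\cA}\ge3$ and suppose that all pairs are compatible. By Lemma~\ref{le:restrict}, Lemma~\ref{le:rigid} applies to every ordered triple of distinct letters. If an output $b$ is possible under two letters $a$ and $a'$, then every other letter $a''$ satisfies $p(b|a'')=p(b|a')$ and $p(b|a'')=p(b|a)$. Thus each output either identifies $A$ or is equally likely under all letters. In other words, $B$ is equivalent to the output of an erasure channel. Lemmas~\ref{le:restrict} and~\ref{le:erasure} exclude an erasure probability in $(0,1)$. The values $0$ and $1$ are cases~(b) and~(c).
\endproof

\subsection{Proof of Theorem~\ref{th:worst}}

We first show that, up to scale, Bob's advantage over Eve can have almost any shape.

\begin{lemm}\label{le:dense}
Let $F$ be a continuous function on the simplex of laws on $\cA$ that vanishes at the vertices, and let $\xi>0$. For every sufficiently small $\sigma>0$ there are channels $B_0$ and $E_0$ such that
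\[
|I(q;B_0)-I(q;E_0)-\sigma F(q)|\le\sigma\xi\qquad\text{for all }q .
\]
\end{lemm}

\emph{Proof:}
Let $\mathcal L$ be the linear span of the functions $I(\cdot;Y)$. A nonnegative combination of these with total weight at most one is again of the form $I(\cdot;Y)$: choose a channel at random, reveal the choice, and output a constant with the remaining probability. So every sufficiently small multiple of an element of $\mathcal L$ has the form $I(\cdot;B_0)-I(\cdot;E_0)$. It remains to show that $F$ is in the uniform closure of $\mathcal L$.

By the Hahn--Banach theorem, it suffices to show that a finite signed measure $\mu$ annihilating $\mathcal L$ annihilates $F$. For $w\in\bR^{\cA}$ and small $t$, the binary-output channel with $p(1|a)=\frac12+tw_a$ has mutual information
\[
h_2\big(\tfrac12+t\langle w,q\rangle\big)-\sum_aq(a)\,h_2\big(\tfrac12+tw_a\big).
\]
All even Taylor coefficients of $h_2$ at $\frac12$ are nonzero. Expanding in $t$, we see that $\mu$ annihilates
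\begin{equation}\label{eq:Phi}
\Phi(q)-\sum_aq(a)\,\Phi(\mathbf e_a)
\end{equation}
for $\Phi(q)=\langle w,q\rangle^{2m}$ and every $m\ge1$, where the $\mathbf e_a$ are the vertices. These powers span the homogeneous polynomials of degree $2m$. On the simplex, every polynomial agrees with a homogeneous polynomial of positive even degree. By the Weierstrass theorem, $\mu$ annihilates~\eqref{eq:Phi} for every continuous $\Phi$. Take $\Phi=F$.
\endproof

\subsubsection{Construction}
Name three of the letters $1,2,3$. Below, $t>0$ is small, and $o(1)$ refers to $t\to0$ with $K$ and $p(a)$ fixed. For $k=1,\dots,K$, define a law $z_k$ by
\[
z_k(2)=t^{K+1-k},\qquad z_k(3)=t^{K+k},\qquad z_k(1)=1-z_k(2)-z_k(3),
\]
and let $m_k=H(z_k)$. Then $m_k\sim z_k(2)\log(1/z_k(2))$, so $m_j=o(m_k)$ for $j<k$. Choose disjoint neighborhoods $\mathcal N_k$ of the $z_k$ on which
\begin{equation}\label{eq:nbhd}
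H(q)\le(1+t)m_k,\qquad q(1)\ge1-3t,\qquad \tfrac12z_k(3)\le q(3)\le2z_k(3).
\end{equation}
Let $\varphi$ be a continuous function that vanishes outside these neighborhoods, with $0\le\varphi\le\varphi(z_k)=K+1-k$ on $\mathcal N_k$. Put
\[
F(q)=\varphi(q)H(q),\qquad F_k(q)=F(q)-(K-k)H(q).
\]
Then $F_k(z_k)=m_k$. Moreover $F_k\le(1+t)m_k$ on $\mathcal N_k$, $F_k\le K(1+t)m_j$ on $\mathcal N_j$ for $j<k$, and $F_k\le0$ everywhere else.

Apply Lemma~\ref{le:dense} with $\xi=tm_1$ and $\sigma\le1/K$. Let $B$ show $B_0$ with probability $\frac12$ and nothing otherwise. Let $E_k$ show $E_0$ with probability $\frac12$, show $A$ with probability $\sigma(K-k)/2$, and show nothing otherwise. Each observer knows which case occurred. The $E_k$ form a degraded chain, and by~\eqref{eq:G},
\begin{equation}\label{eq:approx}
\Big|\tfrac2\sigma\,G(U;E_k)-\bE[F_k(q_U)]\Big|\le tm_1\qquad\text{for every }U .
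\end{equation}

\subsubsection{One known eavesdropper}
For small $t$ we have $p(1)z_k(a)\le p(a)$ for all $a$. So there is a $U$ whose posterior is $z_k$ with probability $p(1)$ and a vertex otherwise. By~\eqref{eq:approx},
\begin{equation}\label{eq:lower}
\tfrac2\sigma\,G^*(E_k)\ \ge\ m_k\big(p(1)-o(1)\big).
\end{equation}

\subsubsection{All eavesdroppers together}
Take any $U_K\mkv\cdots\mkv U_1\mkv A$, and let $\Omega_k$ be the event $\{q_{U_k}\in\mathcal N_k\}$. By~\eqref{eq:approx} and the bounds on $F_k$, uniformly over such chains,
\begin{equation}\label{eq:upper}
\tfrac2\sigma\,G(U_k;E_k)\ \le\ m_k\big(\pr{\Omega_k}+o(1)\big).
\end{equation}
For $j<k$, the Markov chain gives $\bE[q_{U_j}(3)|U_k]=q_{U_k}(3)$. Markov's inequality and~\eqref{eq:nbhd} then give
\[
\pr{\Omega_j\cap\Omega_k}\le4z_k(3)/z_j(3)\le4t .
\]
Using~\eqref{eq:nbhd} again, and then Bonferroni's inequality,
\[
(1-3t)\sum_k\pr{\Omega_k}\ \le\ \sum_k\pr{\Omega_k,\,A=1}\ \le\ p(1)+2K^2t .
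\]
Together with~\eqref{eq:lower}, \eqref{eq:upper} and Corollary~\ref{co:chain}, this gives $\sum_k\Delta_k/G^*(E_k)\le1+o(1)$. Take $t$ small enough.
\endproof

\subsection{Proof of Theorem~\ref{th:lossy}}

\subsubsection{Binary sources}
Let $\cA=\{0,1\}$, let $P_0,P_1$ be the rows of Bob's channel, and put $\omega=\sum_b\min\{P_0(b),P_1(b)\}$. If $\omega=0$, Bob knows $A$ and Alice sends nothing. The case $D=0$ is covered by Theorem~\ref{th:lossless}. So assume $\omega>0$ and $D>0$. We show that the feasible $V$ is essentially unique and takes at most two values.

Let $H_B(x)$ be the value of $H(A|B)$ when $\pr{A=1}=x$, and let
\[
e(x)=\sum_b\min\{(1-x)P_0(b),\,xP_1(b)\}
\]
be the corresponding minimal error probability. Bob's channel is a degraded version of the erasure channel with erasure probability $\omega$. Hence $H_B(x)\ge\omega h_2(x)$ and $e(x)\ge\omega\min\{x,1-x\}$. The function $e$ is piecewise linear with finitely many pieces. The function $H_B$ is strictly concave, because
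\[
H_B''(x)=-\frac1{x(1-x)\ln2}\sum_{b:\,P_0(b)P_1(b)>0}\frac{P_0(b)P_1(b)}{(1-x)P_0(b)+xP_1(b)} .
\]

For any $V$, put $X=\pr{A=1|V}$. Then $H(A|VB)=\bE[H_B(X)]$, and the least distortion is $\bE[e(X)]$. So
\[
\Psi(D):=H(A|B)-\RWZ(D)=\max\big\{\bE[H_B(X)]:\ \bE[X]=p(1),\ \bE[e(X)]\le D\big\}.
\]
This function is concave and nondecreasing. Let $\lambda\ge0$ be a supergradient of $\Psi$ at $D$.

We claim that $\lambda\to\infty$ as $D\to0$. For fixed $0<x<p(1)$, a variable $X$ with values in $\{x,1\}$ shows that $\Psi(x)\ge p(0)\,\omega\, h_2(x)$. Also $\Psi(D)\to0$ by Fano's inequality. From $\lambda x\ge\Psi(x)-\Psi(D)$ we get $\liminf\lambda\ge p(0)\,\omega\,h_2(x)/x$. The claim follows on letting $x\to0$.

Put $\psi=H_B-\lambda e$. Every $X$ with mean $p(1)$ satisfies $\bE[\psi(X)]\le\Psi(D)-\lambda D$. Equality holds if $X$ comes from a $V$ that is feasible for $(\RWZ(D),D)$. Let $\ell\ge\psi$ be an affine function that touches the upper concave envelope of $\psi$ at $p(1)$. Then every such $X$ takes its values in the contact set $\{\psi=\ell\}$, which does not depend on $V$.

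Since $\psi(0)=\psi(1)=0$, we have $\ell\ge0$ on $[0,1]$. On the contact set, therefore, $\lambda e(x)\le H_B(x)\le1$. So this set lies in
\[
\big[0,\,1/(\omega\lambda)\big]\ \cup\ \big[1-1/(\omega\lambda),\,1\big].
\]
For small $D$, the function $e$ is affine on each of these two intervals. There $\psi-\ell$ is strictly concave and nonpositive, so it has at most one zero in each. If Bob's channel is an erasure channel, $e$ is affine on $[0,\frac12]$ and on $[\frac12,1]$, and the same conclusion holds for every $D>0$.

Hence $X$ takes at most two values, and its law, which has mean $p(1)$, is the same for all feasible $V$. The variable $X$ is itself feasible and satisfies $V\mkv X\mkv A$. So $H(A|VB)=H(A|XB)$, and $U\mkv V\mkv A$ implies $U\mkv X\mkv A$. Therefore
\[
\Delta^*(\RWZ(D),D;E)=H(A|XB)+\max_{U\mkv X\mkv A}G(U;E)\qquad\text{for every }E .
\]
Proposition~\ref{pr:walk}, applied to $X$, proves~(i).

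\subsubsection{Larger alphabets}
The assumptions of~(ii) exclude cases (a)--(c) of Theorem~\ref{th:lossless}, so there is an incompatible pair $(E_1,E_2)$. By the compactness shown in Section~IV-B, there is $\zeta>0$ such that
\[
G(U_1;E_1)+G(U_2;E_2)\ \le\ G^*(E_1)+G^*(E_2)-\zeta\qquad\text{for all }U_2\mkv U_1\mkv A .
\]
Let $\nu=\min_ap(b_0|a)>0$. If $V$ is feasible for $(R,D)$, then $A'=\hat A(V,b_0)$ satisfies $\pr{A'\ne A}\le D/\nu$. By Fano's inequality, $H(A|VB)=o(1)$ as $D\to0$, uniformly in $R$ and $V$. So by Theorem~\ref{th:chain}, every achievable tuple satisfies
\[
\Delta_1+\Delta_2\ \le\ G^*(E_1)+G^*(E_2)-\zeta+o(1).
\]

On the other hand, take any feasible $V$ and feed $A'$ into a test channel $p(u|a)$ that attains $G^*(E_k)$. This produces $U\mkv V\mkv A$, and the law of $(U,A)$ is within total variation distance $D/\nu$ of the optimal law. By continuity, $\Delta^*(R,D;E_k)\ge G^*(E_k)-o(1)$ for $k=1,2$. For small $D$, these two optimal values cannot be achieved together.
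\endproof

\section{Application Example: BEC at Bob and an Unknown BSC at Eve}

Let $A$ be a uniform bit and let $d$ be the Hamming distortion. Bob sees $A$ through a binary erasure channel (BEC) with erasure probability $\varepsilon\in(0,1)$. Eve sees $A$ through a binary symmetric channel (BSC) with crossover probability $r\in(0,\frac12]$. The region for a known $r$ is given in~\cite[Prop.~4]{vp} and~\cite{vp2}, where $U$ is tuned to $r$. We now assume that Alice does not know $r$. Recall $f_r$ and $\beta_r$ from~\eqref{eq:fr}.

\begin{prop}
Let $0\le D\le\varepsilon/2$ and $\alpha=D/\varepsilon$. One sequence of codes, with limiting rate $\varepsilon(1-h_2(\alpha))$ and limiting distortion $D$, attains for all $r$ simultaneously the equivocation rate
\begin{equation}\label{eq:example}
\Delta(r)=\varepsilon\,h_2(\alpha)+f_r\big(\max\{\alpha,\beta_r\}\big).
\end{equation}
At this distortion no larger equivocation rate is achievable, even with $r$ known and at any rate.
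\end{prop}

\emph{Proof:}
Apply Proposition~\ref{pr:walk} with $V$ obtained from $A$ through a BSC with crossover probability $\alpha$. Bob outputs $B$ if it is not erased, and $V$ otherwise. For each $\beta\in[\alpha,\frac12]$, a symmetric garbling $U$ of $V$ has posteriors $\beta$ and $1-\beta$, and gives $G(U;E)=f_r(\beta)$. This yields~\eqref{eq:example}.

The converse is the known one, which we recall. Given $U$ and $V$ in~\eqref{eq:vp}, define $\alpha'\le\beta\le\frac12$ by $h_2(\alpha')=H(A|V)$ and $h_2(\beta)=H(A|U)$. Fano's inequality gives $\alpha'\le\alpha$. Mrs.\ Gerber's lemma~\cite{mgl} gives $H(E|U)\ge h_2(r\star\beta)$, and hence $G(U;E)\le f_r(\beta)$. The equivocation rate is thus at most $\varepsilon h_2(\alpha')+f_r(\max\{\alpha',\beta_r\})$. This is nondecreasing in $\alpha'$, because $\varepsilon h_2+f_r$ is concave and symmetric about $\frac12$.
\endproof

In this example the code lets the posterior probability of $\{A=1\}$ perform a random walk from $\frac12$ until it reaches $\alpha$ or $1-\alpha$. An eavesdropper with parameter $r$ is handled by the cut at which the walk first leaves $(\beta,1-\beta)$, where $\beta=\max\{\alpha,\beta_r\}$. Table~\ref{tab} gives lossless values for the erasure probability used in~\cite{vp}. The column $r=0.10$ is the tuned value reported there.

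\begin{table}[!h]
\caption{Lossless equivocation rates for $\varepsilon=0.469$, at rate $R=0.469$.}
\label{tab}
\centering
\begin{tabular}{l||ccc}
Crossover probability $r$ & 0.05 & 0.10 & 0.12\\
\hline
Optimal parameter $\beta_r$ & 0.009 & 0.078 & 0.176\\
One-layer binning, $\max\{0,h_2(r)-\varepsilon\}$ & 0 & 0 & 0.060\\
Universal code, $f_r(\beta_r)$ & 0.006 & 0.039 & 0.069
\end{tabular}
\end{table}

\section{Summary and Discussions}

We have asked whether an encoder needs to know the eavesdropper's statistics to attain the optimal equivocation. For lossless compression of a binary source it does not. With three or more letters it does, unless Bob's side information is perfect or useless, and for some side informations time sharing is essentially the best it can do. The same division holds at the Wyner--Ziv rate for small Hamming distortions, under the conditions of Theorem~\ref{th:lossy}. The reason is geometric. On a segment, one martingale of posteriors can be stopped at every two-point law with the right mean. In a triangle, a posterior that serves one eavesdropper can put those that serve another out of reach.

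Several questions are not settled here. For binary sources with a general $B$, we have not classified the universal pairs at large distortions or above the Wyner--Ziv rate, where a description may need more than two values. For larger alphabets and eavesdroppers that do not form a degraded chain, Proposition~\ref{pr:tree} is only an inner bound. Finally, the tree of the universal code grows as the tolerance decreases, and we have not determined how fast the loss can vanish with the block length.

\end{document}
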